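# The Exact Complexity of Reasoning with Weakly Acyclic Graph Generating Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Generating Dependency (GGD) requires every match of one graph pattern to extend to a match of another, subject to bounds on distances between property values. Shimomura, Yakovets and Fletcher stated that satisfiability of weakly acyclic GGDs and implication of GGDs are in coNP. We show that neither bound holds, and we determine the exact complexity for weakly acyclic sets. With the discrete, numerical, Jaccard and edit distances, each on its own set of values, satisfiability is 2NEXPTIME-complete and implication is co-2NEXPTIME-complete. The upper bound rests on a theorem about strings: every solvable system of upper and lower bounds on edit distances has a solution whose length is polynomial in the size of the system and its largest threshold.

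We also classify all finite languages of user-defined differential constraints that contain two disjoint nonempty unary tests. For a non-convex language, satisfiability is complete for the class of problems that reduce, in nondeterministic doubly exponential time, to solving its constraints. For a convex language solvable in polynomial time, both problems are 2EXPTIME-complete when inequalities between objects are excluded.

## 1. Introduction

Dependencies describe which states of a database are acceptable. Before using them to clean or integrate data, one wants to know whether they can hold together and whether some follow from others. These are the satisfiability and implication problems. For property graphs, Graph Generating Dependencies (GGDs) [1, 2] combine the generation of vertices and edges with similarity tests on property values.

As an example, one GGD may require every employee to have an account whose login is within edit distance 2 of the employee's name. A second may require a review whenever two logins are within edit distance 1. The first GGD creates values without determining them, and the second tests those values. Reasoning must therefore account for all the ways in which many unknown strings can lie close to, or far from, one another.

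Shimomura, Yakovets and Fletcher state that satisfiability of weakly acyclic GGDs and implication of GGDs are in coNP [1, Theorems 3 and 5]. Their proof sketches bound neither the number of Chase steps nor the number of choices for generated values. In this paper we replace both statements by tight bounds. For weakly acyclic GGDs with the discrete, numerical, Jaccard and edit distances, each on its own set of values, we prove the following completeness results.

| Further restriction | Satisfiability | Implication |
|---|---|---|
| none | 2NEXPTIME | co-2NEXPTIME |
| rank at most $r$ | NEXPTIME | co-NEXPTIME |
| rank at most $r$, width at most $w$, edit thresholds in unary | NP | coNP |

The rank measures the depth of generation, the width is the size of the largest pattern, and $r\ge2$ and $w\ge13$ are arbitrary constants. The first row rules out both coNP bounds unconditionally.

Two further results lie behind the table. The first is a polynomial bound on solutions of systems of edit-distance constraints (Theorem 1). The second is a classification of all finite languages of user-defined constraints that contain two disjoint nonempty unary tests (Theorems 2 and 4). For non-convex languages, it expresses the complexity of reasoning exactly in terms of the problem of solving the constraints.

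## 2. Related Work

We compare our results with work on relational dependencies, graph dependencies and distance constraints.

### 2.1. Relational Data Dependencies

Weak acyclicity of tuple-generating dependencies (tgds), and the counting of generated objects by rank, are due to Fagin et al. [3]. Query entailment under weakly acyclic tgds is 2EXPTIME-complete. The lower bound of Calì, Gottlob and Pieris [4] builds a long order by repeated squaring, and we reuse this construction. Carral, Dragoste and Krötzsch [5] obtain co-2NEXPTIME-completeness for acyclic rules with disjunction.

The latter is the closest bound to ours. It concerns uninterpreted values, so it gives no upper bound for GGDs, whose values must be realized together in a given metric space. Its lower bound uses disjunction, which GGDs lack.

Dependencies with arithmetic have been studied in data exchange [6, 7]. The principle that convex constraints admit deterministic reasoning, while non-convex ones simulate disjunction, is known from description logics [8].

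### 2.2. Graph Dependencies

For graph functional dependencies and graph entity dependencies, satisfiability is coNP-complete and implication is NP-complete [9, 10]. Built-in comparisons raise these problems to the second level of the polynomial hierarchy [10]. These dependencies do not generate vertices. GGDs were introduced in [2] and their reasoning problems were studied in [1]. Dumbrava et al. [11] compare their expressive power with that of PG-Keys.

### 2.3. Distance Constraints

Das et al. [12] reduce a pair of strings to length $O(k^4)$ while preserving their weighted edit distance up to $k$. They replace common factors that occur at nearby positions by shorter ones. We use that idea together with Ukkonen's diagonal monotonicity [13] to preserve all bounded distances among many strings at once. A weaker polynomial bound could also be extracted from their replacement lemma; our proof is direct. For the Jaccard distance we use the sparse-solution argument of Eisenbrand and Shmonin [14], which Kuncak and Rinard applied to set cardinalities [15].

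## 3. Preliminaries

A **property graph** is a finite directed multigraph. Its vertices and edges are called objects. Each object $o$ has a finite set of labels and values $o.A$ for finitely many property keys $A$. We write $o.A=\bot$ when the property is undefined. Labels and keys are not fixed in advance.

A **graph pattern** $Q[\bar x]$ is a nonempty finite directed multigraph whose vertices and edges are the variables $\bar x$. Each variable has one label, possibly the wildcard. A **match** of $Q$ in a graph is a homomorphism that preserves endpoints and all labels other than the wildcard.

The **standard distances** are:

- the discrete distance (0 if equal, 1 otherwise) on an infinite set of names;
- the numerical distances $|v-v'|$ on $\mathbb Z$ and on $\mathbb Q$;
- the Jaccard distance $|X\triangle Y|/|X\cup Y|$ on finite subsets of an infinite set of tokens, taken to be 0 when both sets are empty;
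- the unit-cost edit distance $\mathrm{ed}$ on strings over a fixed finite nonempty alphabet.

We regard their value sets as disjoint. Numbers and thresholds are rationals written in binary unless stated otherwise. Hardness refers to polynomial-time many-one reductions, and 2NEXPTIME is nondeterministic time $2^{2^{\mathrm{poly}(n)}}$.

## 4. GGD: Syntax and Semantics

A **differential relation** has one of the forms
$$\{v:\delta(v,c)\ \mathrm{op}\ t\},\qquad \{(v,v'):\delta(v,v')\ \mathrm{op}\ t\}.$$
Here $\delta$ is a user-defined distance, $c$ is a constant, $t$ is a threshold, and $\mathrm{op}\in\{=,\ne,<,\le,>,\ge\}$. The relation is false on $\bot$ and on values outside the domain of $\delta$. A **constraint language** $\Gamma$ is a set of differential relations. We write $\Gamma_{\rm std}$ for the set of all differential relations of the standard distances.

A **GGD** over $\Gamma$ is an expression
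$$Q_s[\bar x],\phi_s\ \to\ Q_t[\bar x,\bar y],\phi_t .$$
The sets $\phi_s$ (over $\bar x$) and $\phi_t$ (over $\bar x,\bar y$) consist of atoms $R(x.A)$ and $R(x.A,x'.B)$ with $R\in\Gamma$, and of constraints $x=x'$ and $x\ne x'$. The variables $\bar y$ are *existential*. The source variables that occur in $Q_t$ or $\phi_t$ form the *frontier*. A graph satisfies the GGD if every match of $Q_s$ satisfying $\phi_s$ extends to an assignment that matches $Q_t$ and satisfies $\phi_t$.

A set $\Sigma$ of GGDs is **satisfiable** if some model of $\Sigma$ contains a match of every source pattern. At one point, [1] also requires these matches to satisfy the source constraints. All our results hold under both readings. The set $\Sigma$ **implies** a GGD $\sigma$ if every model of $\Sigma$ satisfies $\sigma$.

## 5. Properties of GGDs

This section defines the properties on which the classification depends.

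**Weak acyclicity.** The dependency graph of a set of GGDs is described only informally in [1], so we apply the definition of [3] to the natural relational encoding. A vertex $v$ with label $\ell$ gives a fact $\ell(v)$. An edge $e$ from $u$ to $v$ with label $\ell$ gives a fact $\ell(e,u,v)$. Every object of a graph also carries the wildcard label. A source pattern gives one fact per variable, and a target pattern gives these facts together with their wildcard copies. A *position* is an argument place of a unary or ternary symbol.

For each frontier variable $x$ and each source position $p$ of $x$, draw an ordinary arc from $p$ to every target position of $x$. Draw also a special arc from $p$ to every position of an existential variable of that GGD. The set $\Sigma$ is *weakly acyclic* if no cycle contains a special arc.

In that case, let $\rho(p)$ be the largest number of special arcs on a path ending at $p$. Thus $\rho$ does not decrease along ordinary arcs, and it increases along special arcs. The *rank* of $\Sigma$ is $\max_p\rho(p)$. The *width* of an input is the largest number of variables in any of its patterns.

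Our lower bounds do not depend on the details of this definition. In our hard instances, the labels can be ordered so that every generated object has a label above all labels of the source that generates it.

**Feasibility.** A *$\Gamma$-system* is a finite set of literals, that is, atoms $R(z)$ or $R(z,z')$ with $R\in\Gamma$ and their negations. It is *feasible* if some assignment of values or $\bot$ to its variables satisfies it. We call this decision problem $\mathrm{Feas}(\Gamma)$.

**Proper and convex languages.** A language is *proper* if it contains two disjoint nonempty unary relations. For a metric, the tests $\delta(z,c)\le0$ and $\delta(z,c')\le0$ with $c\ne c'$ suffice. A language is *convex* if, whenever a feasible conjunction of atoms implies a finite disjunction of atoms, it implies one of them.

**Example 1.** Each standard distance has a finite, proper, non-convex language. In each of the following valid implications, neither disjunct is implied on its own.

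- Numerical: $|z|\le1$ implies $|z-1|\le1$ or $|z+1|\le1$.
- Edit: $\mathrm{ed}(z,a)\le1$ implies $\mathrm{ed}(z,\varepsilon)\le1$ or $\mathrm{ed}(z,aa)\le1$, where $a$ is a letter and $\varepsilon$ is the empty string.
- Jaccard: $\delta(z,\{a,b\})\le\frac12$ implies $\delta(z,\{a\})\le\frac34$ or $\delta(z,\{b\})\le\frac34$. Indeed, $z$ has at most four elements and contains $a$ or $b$.
- Discrete: $\delta(z,c)\le1$ implies $\delta(z,c)\le0$ or $\delta(z,c)>0$.

Adding two constant tests makes each language proper. The first three use only the operator $\le$.

## 6. Feasibility of Differential Constraints

In this section we bound the complexity of $\mathrm{Feas}(\Gamma_{\rm std})$. The main case is the edit distance. For an integer $k\ge1$, let $\mathrm{ed}_k=\min(\mathrm{ed},k+1)$.

**Theorem 1.** *Let $s_1,\dots,s_N$ be strings, some of which are designated as constants and have length at most $c$. There are strings $s'_1,\dots,s'_N$ over the same alphabet, of length $O(N(c+N^3k^3))$, such that $s_i'=s_i$ for every constant and $\mathrm{ed}_k(s_i',s_j')=\mathrm{ed}_k(s_i,s_j)$ for all $i,j$.*

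We index strings from 0. We write $X[i,j)$ for a factor and $X[i..]$ for a suffix. For strings $X,Y$ and an integer $p$ with $k\le p\le\min(|X|,|Y|-k)$, the *profile* at row $p$ is
$$v_p(d)=\mathrm{ed}_k\big(X[0,p),\,Y[0,p+d)\big)\qquad(|d|\le k).$$
Set $v_p(\pm(k+1))=k+1$. The usual dynamic program gives
$$v_{p+1}(d)=\min\{\,k+1,\ \ v_p(d)+\mathbf 1_{X[p]\ne Y[p+d]},\ \ v_p(d+1)+1,\ \ v_{p+1}(d-1)+1\,\}.\tag{1}$$
Splitting an optimal alignment at row $p$ gives
$$\mathrm{ed}_k(X,Y)=\min\Big\{k+1,\ \min_{|d|\le k}\big(v_p(d)+\mathrm{ed}(X[p..],Y[p+d..])\big)\Big\}.\tag{2}$$

Appending one letter to each of two strings never decreases their edit distance [13]. Hence $v_{p+1}\ge v_p$ coordinatewise, and the profile changes at most $(2k+1)(k+1)\le6k^2$ times.

Call $d\in[-k,k]$ *critical* for a profile $v$ if $v(d)\le\min\{k,v(d-1),v(d+1)\}$.

**Lemma 1.** *When both profiles are defined, $v_{p+1}=v_p$ if and only if $X[p]=Y[p+d]$ for every $d$ that is critical for $v_p$.*

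*Proof.* Suppose that $v_{p+1}=v_p$ and $d$ is critical. The first, third and fourth terms of (1) exceed $v_p(d)$. So the second equals $v_p(d)$, and the letters agree.

Conversely, suppose the letters agree for every critical $d$. By monotonicity it suffices to show $v_{p+1}(d)\le v_p(d)$, which we do by induction on $d$, starting at $-k$. If $v_p(d)=k+1$, use the first term of (1). If $d$ is critical, use the second. If $v_p(d+1)<v_p(d)$, use the third. Otherwise $v_p(d-1)<v_p(d)$, so $d>-k$, and the fourth term suffices by induction. ∎

Call a family of strings *connected* if joining the pairs at edit distance at most $k$ gives a connected graph.

**Lemma 2.** *If $s_1,\dots,s_N$ is connected and $|s_1|\ge75N^3k^3$, then all the strings can be shortened without changing any value $\mathrm{ed}_k(s_i,s_j)$.*

*Proof.* Put $K=Nk$ and $B=3K$. By connectivity, each $s_j$ has an alignment with $s_1$ of cost at most $K$. Fix these alignments and mark two kinds of integers:

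- the positions of $s_1$ that one of the alignments substitutes, deletes, or immediately precedes by an insertion;
- for each pair $i<j$, the rows $p$ at which the profiles of $(s_i,s_j)$ satisfy $v_{p+1}\ne v_p$.

There are at most $N^2k+3N^2k^2\le4N^2k^2$ marks. The string $s_1$ has $5N^2k^2$ disjoint intervals of length $5B$, so some interval $[a,a+5B)$ is unmarked. The factor $P=s_1[a,a+5B)$ then occurs in every $s_j$, at a position $u_j$ with $|u_j-a|\le K$.

If $P[B,4B)$ has a period in $\{1,\dots,B\}$, let $g$ be such a period. Otherwise let $g=1$. In every string, replace the chosen occurrence of $P$ by
$$P'=P[0,2B)\,P[2B+g,5B).$$
Fix $i<j$. Let $X=s_i$ and $Y=s_j$, and let $X',Y'$ be the new strings. We show that $\mathrm{ed}_k(X',Y')=\mathrm{ed}_k(X,Y)$.

Put $p_0=u_i+B$, $p_1=u_i+4B$ and $\theta_d=d+u_i-u_j$. For $|d|\le k$ we have $|\theta_d|\le k+2K\le B$. The profiles of $(X,Y)$ are therefore defined at all rows from $p_0$ to $p_1$. Since $[p_0,p_1)\subseteq[a,a+5B)$, they all equal one profile $v$.

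Let $d$ be critical for $v$, and write $\theta=\theta_d$. Lemma 1 gives
$$P[q]=P[q+\theta]\qquad(B\le q<4B).\tag{3}$$
We claim that
$$P'[q]=P'[q+\theta]\qquad(B\le q<4B-g).\tag{4}$$
This is trivial if $\theta=0$. Otherwise (3) shows that $|\theta|$ is a period of $P[B,4B)$, so $g$ is a period too. Consequently
$$P'[l]=P[l]\ \text{ for } l<4B-g,\qquad P'[l]=P[l+g]\ \text{ for } l\ge B .$$
If $q+\theta<4B-g$, the first identity and (3) at $q$ give (4). If not, then $\theta>0$, and the second identity and (3) at $q+g$ give (4).

The prefixes $X[0,p_0)$ and $Y[0,p_0+k)$ contain at most the first $2B$ letters of $P$, so they are unchanged. Thus $(X',Y')$ has profile $v$ at row $p_0$. By (4) and Lemma 1, it still has profile $v$ at row $p_1-g$.

Finally, the suffixes $X[p_1..]$ and $Y[p_1+d..]$, for $|d|\le k$, start at offset at least $3B\ge2B+g$ in $P$. They therefore equal $X'[p_1-g..]$ and $Y'[p_1-g+d..]$. Applying (2) to the old pair at row $p_1$ and to the new pair at row $p_1-g$ gives the same value. ∎

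*Proof of Theorem 1.* Split the family into connected components. Leave each component that contains a constant unchanged; its strings have length at most $c+Nk$. Apply Lemma 2 to each other component as long as possible. All lengths are now at most $\Lambda=c+76N^3k^3$.

Number the constant-free components $1,2,\dots$. Prefix all strings of the $i$-th one with the same string of length $i(\Lambda+k+1)$. A common prefix does not change the edit distance. The strings of such a component now differ in length by more than $k$ from all other strings. Hence all distances between different components exceed $k$, as they did originally. ∎

**Proposition 1.** *$\mathrm{Feas}(\Gamma_{\rm std})$ is decidable in nondeterministic time polynomial in the size of the system and the value of its largest edit threshold. In particular, it is in NP when edit thresholds are written in unary.*

*Proof.* Guess the value set of each variable, or that the variable is $\bot$. This decides every literal with an argument outside the domain of its distance. Remove the remaining negations by complementing operators, and replace each $\ne$ by a guessed $<$ or $>$. The distances can now be treated separately.

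For names, guess the equalities among variables and constants. For numbers, guess the sign of each difference. This leaves linear equations and inequalities over $\mathbb Z$ or $\mathbb Q$, whose feasibility is in NP. For strings, let $k$ be the least positive integer that bounds all thresholds. The values of $\mathrm{ed}_k$ decide all constraints, so by Theorem 1 we can guess a solution.

For sets $Z_1,\dots,Z_N$, guess which are empty and which tokens of the constants each contains. For nonempty $S\subseteq\{1,\dots,N\}$, let $n_S$ count the other tokens that lie in exactly the sets $Z_i$ with $i\in S$. After clearing denominators, all constraints and emptiness guesses are linear in the sums $b_{ij}=\sum_{S\ni i,j}n_S$.

Take a solution $(n_S)$ with smallest support $T$. Suppose $2^{|T|}>(|T|+1)^{N^2}$. Then two distinct subsets of $T$, with each member counted once, make the same contribution to every $b_{ij}$. Removing their intersection gives disjoint such subsets $T_1\ne\emptyset$ and $T_2$. Subtract $\min_{S\in T_1}n_S$ from the entries in $T_1$ and add it to those in $T_2$. This preserves all $b_{ij}$ and shrinks the support, a contradiction. So $|T|$ is polynomial in $N$, and we can guess $T$ and solve an integer linear system of polynomial size. ∎

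## 7. The Chase Procedure for GGDs

We use two forms of the Chase. The first runs inside a given model and works for every language. The second runs without values and works for convex languages.

Throughout, $\Sigma$ is weakly acyclic with rank at most $r$ and width at most $w$, and $n$ is the input size. Put
$$M=(2n)^{(w+1)^r}.$$
By induction, sets $O_0\subseteq O_1\subseteq\cdots$ that satisfy
$$|O_0|\le2n,\qquad |O_{i+1}|\le|O_i|+n|O_i|^w\tag{5}$$
also satisfy $|O_r|\le M$. We may take $r,w=O(n)$, so $M$ is at most doubly exponential. It is singly exponential for fixed $r$, and polynomial for fixed $r$ and $w$.

### 7.1. Chasing Inside a Model

**Lemma 3.** *Let $G\models\Sigma$, and fix matches in $G$ that involve at most $n$ objects. By deleting objects and labels from $G$, one can obtain a model of $\Sigma$ that contains these matches and has at most $M$ objects.*

*Proof.* Consider a GGD of $\Sigma$ and a frontier tuple $\bar a$ that comes from a source match in $G$ satisfying $\phi_s$. For each such pair, fix one target match in $G$ that satisfies $\phi_t$. Call it the witness for $\bar a$.

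Let $O_0$ contain the objects of the given matches and of the witnesses for empty tuples. Obtain $O_{i+1}$ by adding to $O_i$ the objects of all witnesses for tuples over $O_i$. These sets satisfy (5).

Start with the facts of the given matches and their wildcard copies. Whenever the current facts contain a source match satisfying $\phi_s$, add the target facts of its witness. The process stops because $G$ is finite. The resulting facts, with the property values of $G$, form a model $H$ of $\Sigma$.

We show by induction that an object at position $p$ belongs to $O_{\rho(p)}$. This holds initially. A frontier object moves only along ordinary arcs, on which $\rho$ does not decrease. Now let an existential variable occupy position $p$. If the frontier is empty, its image lies in $O_0$. Otherwise the special arcs show that the frontier tuple lies in $O_{\rho(p)-1}$, so the image lies in $O_{\rho(p)}$. Hence all objects of $H$ belong to $O_r$. ∎

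### 7.2. Chasing with Convex Constraints

**Lemma 4.** *Let $\Gamma$ be finite and convex. For weakly acyclic $\Sigma$ and inputs without constraints $x\ne x'$, satisfiability and implication are decidable in deterministic doubly exponential time with an oracle for $\mathrm{Feas}(\Gamma)$.*

*Proof.* We maintain a graph $H$ without values and a set $\Phi$ of atoms. Their variables are the terms $o.A$, where $o$ is an object of $H$ and $A$ is a key in the input. To *impose* constraints, add their atoms to $\Phi$ and identify the objects they equate. If an edge acquires two pairs of endpoints, identify those pairs as well. The procedure fails if it identifies a vertex with an edge or if $\Phi$ becomes infeasible.

For satisfiability, start with the disjoint union of the source patterns. Under the second reading in Section 4, also impose their constraints. For implication, start with the source of $\sigma$ and impose its constraints.

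A step selects a GGD of $\Sigma$ and a source match whose equalities hold and whose atoms are implied by $\Phi$. It creates fresh existential objects, adds the target facts, and imposes $\phi_t$. Each GGD is applied at most once to each frontier tuple. Whether $\Phi$ implies an atom $\psi$ is decided by querying $\Phi\cup\{\neg\psi\}$.

*Termination.* Give depth 0 to the initial objects and to those created from an empty frontier. Any other new object has depth one more than the largest depth in its frontier tuple. When identifying objects, keep one of least depth. As in Lemma 3, position $p$ holds only objects of depth at most $\rho(p)$. The sets of objects ever created with depth at most $i$ satisfy (5). So there are at most $M$ objects and $nM^w$ steps.

*Correctness.* Let $G$ be a model of $\Sigma$ with the required initial matches. By induction on the steps, these matches extend to a homomorphism $H\to G$ under which $\Phi$ holds. So failure means that no such $G$ exists.

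Suppose the procedure does not fail. By convexity, some solution of $\Phi$ falsifies all the finitely many atoms that $\Phi$ does not imply. With these values, $H$ is a model of $\Sigma$. This settles satisfiability. For implication, test whether the initial match extends in $H$ to the target of $\sigma$, with its equalities true and its atoms implied by $\Phi$. If it does, the extension transfers to every $G$ as above. If it does not, $H$ is a counterexample. ∎

## 8. Reasoning for GGDs

We now classify the two reasoning problems. For a finite language $\Gamma$, a problem belongs to $\mathrm{2NEXPTIME}[\Gamma]$ if it has a nondeterministic doubly exponential time machine with the following property: each accepting run outputs a $\Gamma$-system, and the input is a yes-instance exactly when some output is feasible. Define $\mathrm{NEXPTIME}[\Gamma]$ and $\mathrm{NP}[\Gamma]$ likewise. If $\mathrm{Feas}(\Gamma)\in\mathrm{NP}$, these are the ordinary classes.

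### 8.1. Satisfiability

**Theorem 2.** *Let $\Gamma$ be a finite proper language, and consider satisfiability of weakly acyclic sets of GGDs over $\Gamma$. Fix $r\ge2$ and $w\ge13$.*

*(a) If $\Gamma$ is not convex, the problem is complete for*

1. *$\mathrm{2NEXPTIME}[\Gamma]$ in general, with hardness already for width 13 and patterns of treewidth at most 2;*
2. *$\mathrm{NEXPTIME}[\Gamma]$ for rank at most $r$;*
3. *$\mathrm{NP}[\Gamma]$ for rank at most $r$ and width at most $w$.*

*The lower bounds use neither $x=x'$ nor $x\ne x'$.*

*(b) If $\Gamma$ is convex and constraints $x\ne x'$ are excluded, the problem is 2EXPTIME-hard and lies in 2EXPTIME with an oracle for $\mathrm{Feas}(\Gamma)$. It is thus 2EXPTIME-complete if $\mathrm{Feas}(\Gamma)\in\mathrm P$.*

*Proof.* **Upper bounds.** For (b), use Lemma 4. For (a), guess a graph without values that has at most $M$ objects. Guess also a truth value for every atom $R(o.A)$ and $R(o.A,o'.B)$ whose relation and keys occur in the input. By enumerating matches, check that these truth values make the graph a witness of satisfiability. Then output the corresponding system of literals. This takes time $\mathrm{poly}(n)\,M^{O(w)}$. By Lemma 3, some output is feasible exactly when $\Sigma$ is satisfiable.

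We now prove the lower bounds in (a). Fix a machine for a problem in the relevant class, and an input $u$.

**Runs as tilings.** We may assume that every relation in an output is nonempty, since other literals can be evaluated directly. With polynomial slowdown, we may also assume that the machine has one tape with two extra tracks, on which it *announces* its output one literal at a time. To announce $\xi(z_i,z_j)$, where $\xi$ is $R$ or $\neg R$, it writes $\xi$ on track 1 of cell $i$ and on track 2 of cell $j$, and then erases both. For a unary literal it takes $j=i$.

Let $N$ exceed both the running time and $|u|+1$. We use the standard encoding of computations by tilings [16]. It provides a fixed finite set of tiles, each of which determines the contents of a tape cell. The accepting runs are described, one configuration per row, by the $N\times N$ arrays of tiles that avoid a polynomial-time computable list of *forbidden configurations*. Each of these is

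- a pair of horizontally or vertically adjacent tiles; or
- a tile in the first column, the last column or the last row; or
- a tile at a specified column $j\le|u|$ of the first row.

A special blank, which must be followed by itself, fills the rest of the first row.

**Choosing tiles.** Since $\Gamma$ is not convex, some feasible conjunction $\chi$ of atoms implies a disjunction $\psi_1\vee\dots\vee\psi_\mu$ of atoms but none of its members. Choose the disjunction minimal. Then $\mu\ge2$, and for each $j$ some solution of $\chi$ satisfies $\psi_j$ and no other disjunct.

Fix $s\ge1$ and a surjection from the *codes* $\{1,\dots,\mu\}^s$ onto the tiles. Take $s$ disjoint groups of keys, each with one key per variable of $\chi,\psi_1,\dots,\psi_\mu$. A vertex *shows* the code $(j_1,\dots,j_s)$ if its $i$-th group satisfies $\psi_{j_i}$ for every $i$. A vertex satisfying $\chi$ in every group shows at least one code, and its values can be chosen so that it shows any prescribed code and no other.

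**The grid.** For parameters $b,q,m$, let $L_0=\{0,\dots,b-1\}$ and $L_{i+1}=L_i^q$, ordered lexicographically. Put $N=|L_m|=b^{q^m}$, and identify $L_m$ with $\{0,\dots,N-1\}$. For the three cases of (a), take
$$(b,q,m)=(2,2,e),\qquad(2,e,1),\qquad(e,2,0),$$
where $e$ is a sufficiently large polynomial in $|u|$.

The graph $C$ has one vertex labelled Root, a vertex labelled $L_i$ for each element of $L_i$ ($i\le m$), and a vertex labelled Cell for each pair in $L_m^2$. Its edges are:

- an edge $\pi_{i,j}$ from each tuple in $L_{i+1}$ to its $j$-th component;
- edges $\mathrm{next}_i$ between consecutive elements of $L_i$, and loops $\mathrm{first}_i$ and $\mathrm{last}_i$ at its ends;
- a loop $\mathrm{id}_j$ at each $j\in L_0$, and a loop $\mathrm{at}_j$ at each $j\in L_m$ with $j\le|u|$;
- edges row and col from the cell $(x,y)$ to $x$ and to $y$.

Let $\alpha,\beta\in\Gamma$ be disjoint nonempty unary relations, and let $F$ be a new key. Call a vertex $x$ *active* if $\alpha(x.F)$. In the following *generating* GGDs, every vertex other than Root carries its level label or the label Cell, and is required to be active in both source and target. A target pattern consists of the generated objects and their endpoints.

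- **(G1)** For each $j<b$, a Root vertex generates an $L_0$-vertex with a loop $\mathrm{id}_j$.
- **(G2)** Vertices with loops $\mathrm{id}_j$ and $\mathrm{id}_{j+1}$ receive an edge $\mathrm{next}_0$. A loop $\mathrm{id}_0$ generates a loop $\mathrm{first}_0$, and a loop $\mathrm{id}_{b-1}$ generates a loop $\mathrm{last}_0$.
- **(G3)** For $i<m$, any $L_i$-vertices $x_1,\dots,x_q$ generate an $L_{i+1}$-vertex with an edge $\pi_{i,j}$ to each $x_j$.
- **(G4)** For $i<m$, an $L_{i+1}$-vertex whose $q$ components have loops $\mathrm{first}_i$ receives a loop $\mathrm{first}_{i+1}$, and likewise for last. For each $j\le q$, an edge $\mathrm{next}_{i+1}$ from $z$ to $z'$ is generated when three conditions hold: they share their first $j-1$ components; their $j$-th components are joined by $\mathrm{next}_i$; and their later components have loops $\mathrm{last}_i$ for $z$ and $\mathrm{first}_i$ for $z'$.
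- **(G5)** A loop $\mathrm{first}_m$ generates a loop $\mathrm{at}_0$. For $j<|u|$, a $\mathrm{next}_m$-successor of a vertex with a loop $\mathrm{at}_j$ receives a loop $\mathrm{at}_{j+1}$.
- **(G6)** Any $L_m$-vertices $x,y$ generate a Cell vertex that has a row edge to $x$ and a col edge to $y$, and that satisfies $\chi$ in all $s$ groups.

**Checking the run.** The *checking* GGDs have connected source patterns and no existential variables. They require activity only where stated, and they use new keys $A$ and $T_{\xi,i}$. Let $S$ be the pattern of two cells $z,z'$ with a common row vertex and with column vertices $y,y'$.

- **(K1)** For each forbidden configuration and each choice of codes for its tiles, the source describes cells in that configuration that show those codes. It does so using the edges row, col and $\mathrm{next}_m$ and the loops on $L_m$. The target is $\beta(z.F)$ for one of these cells $z$.
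- **(K2)** A cell $z$ that shows a code of a tile with $\xi$ on track $i$ must satisfy $\alpha(z.T_{\xi,i})$.
- **(K3)** A match of $S$ with $z$ active, $\alpha(z.T_{R,1})$ and $\alpha(z'.T_{R,2})$ must satisfy $R(y.A,y'.A)$.
- **(K4)** A match of $S$ with $\alpha(z.T_{\neg R,1})$, $\alpha(z'.T_{\neg R,2})$ and $R(y.A,y'.A)$ must satisfy $\beta(z.F)$.

Here $R$ ranges over the nonempty relations of $\Gamma$, and $y'.A$ is omitted when $R$ is unary. The resulting set $\Sigma$ is computable in polynomial time.

**Rank and width.** Regard cells as level $m+1$. Wildcard positions and positions that hold edges have no outgoing arcs. Every other arc is either ordinary and stays within a level, or special and goes up one level. No special arc leaves level $m+1$. Hence $\Sigma$ is weakly acyclic of rank at most $m+1$.

For $q=2$, the largest pattern occurs in (G4) and has six vertices and seven edges. Apart from loops, every pattern is then a forest or a 5-cycle. So the restrictions in all three cases are met.

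**From a model to a run.** Let $G\models\Sigma$ contain a Root vertex. Applying (G1)–(G6) level by level gives a homomorphism $f:C\to G$. The image of every vertex other than Root is active, and the image of every cell satisfies $\chi$ in each group.

For each cell of $C$, choose a code shown by its image. The resulting array of tiles has no forbidden configuration, since otherwise (K1) would put a value in both $\alpha$ and $\beta$. It therefore describes an accepting run. Assign the value $f(j).A$ to the output variable $z_j$. By (K2) and (K3), all announced positive literals hold. By (K2) and (K4), so do the negative ones. Thus the output is feasible. This argument does not require $f$ to be injective.

**From a run to a model.** Take an accepting run and a solution of its output. In $C$, make all vertices other than Root active. Let each cell satisfy $\chi$ in every group and show exactly one code, a code of its tile. Give $T_{\xi,i}$ a value in $\alpha$ at the cells with $\xi$ on track $i$, and leave it undefined elsewhere. Give the vertex $j\in L_m$ the value of $z_j$ as its property $A$.

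This graph satisfies $\Sigma$, and each generating source has a match in it that satisfies its constraints. To match the checking sources as well, add a disjoint copy of each one, with values as follows.

- For (K1), (K2) and (K4), choose values that satisfy the source constraints. At every vertex put $F$ in $\beta$ and all $T_{\xi,i}$ in $\alpha$. In this copy the targets of (K1), (K2) and (K4) always hold, and (K3) does not apply.
- For (K3), define only the properties that this GGD mentions, so that its source and target constraints hold. This is possible because $R$ is nonempty. No other checking GGD applies in this copy, and this one applies only to the identity match.

The copies contain no Root and no active $L_i$-vertex, so they trigger no generating GGD. Checking sources are connected, so none of their matches spans two components. Hence $\Sigma$ is satisfiable under both readings. This proves (a).

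**The lower bound in (b).** Take a deterministic doubly exponential time machine. Use the generating GGDs for $(2,2,e)$, with $\chi$ omitted. Let $\alpha(z.B_\tau)$ mean that cell $z$ holds the symbol $\tau$ of the computation table. The checking GGDs now do three things:

- place the initial configuration in the first row, propagating blanks to the right;
- derive each symbol from its two or three neighbours in the preceding row;
- require $\beta(z.F)$ of any cell that holds a rejecting state.

In any model with a Root, the image of $C$ holds at least the symbols of the true table, so the machine accepts. Conversely, if it accepts, then $C$ with the true table is a model. We add copies of the checking sources, with $F$ in $\beta$ and all $B_\tau$ in $\alpha$ at every vertex, to match the remaining sources. ∎

### 8.2. Satisfiability for the Standard Distances

**Theorem 3.** *Satisfiability of weakly acyclic GGDs over $\Gamma_{\rm std}$ is 2NEXPTIME-complete. For every fixed $r\ge2$, it is NEXPTIME-complete for rank at most $r$. It is NP-complete if, in addition, the width is at most a fixed $w\ge13$ and edit thresholds are written in unary.*

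*Each lower bound holds for each standard distance alone. For the numerical, Jaccard and edit distances, it holds with $\le$ as the only operator.*

*Proof.* The algorithm for Theorem 2(a) uses only relations that occur in the input, so it applies to $\Gamma_{\rm std}$. In the three cases it outputs a system of doubly exponential, exponential or polynomial size. The edit thresholds are at most $2^n$, and at most $n$ in the last case. Proposition 1 gives the upper bounds.

For the lower bounds, apply Theorem 2(a) to the languages of Example 1. Their feasibility problems are in NP by Proposition 1. ∎

### 8.3. Implication

In this subsection, weak acyclicity and rank refer to $\Sigma$ alone. The other restrictions apply to both $\Sigma$ and $\sigma$.

**Theorem 4.** *In every case of Theorems 2(a) and 3, implication is complete for the complement of the stated class. In the setting of Theorem 2(b), it has the same upper and lower bounds as satisfiability. In particular, implication for weakly acyclic GGDs over $\Gamma_{\rm std}$ is co-2NEXPTIME-complete.*

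*Proof.* Suppose $G\models\Sigma$ and a match $h$ violates $\sigma$. Apply Lemma 3 to $h$. Deleting objects and labels creates no target match, so $h$ still violates $\sigma$ in a model with at most $M$ objects. The algorithms of Theorems 2(a) and 3 therefore decide non-implication if they check for a counterexample in place of a witness of satisfiability. Lemma 4 covers the convex case.

For hardness, modify the set constructed in Theorem 2. Replace each target $\beta(z.F)$ by a single existential vertex with a new label Goal, and call the result $\Sigma'$. The modified GGDs have empty frontiers, so they add no arcs to the dependency graph. Let $\sigma$ say that if there is a Root vertex, then there is a Goal vertex.

A counterexample is a model of $\Sigma'$ with a Root and no Goal. In such a model, none of the modified GGDs applies. The argument from a model to a run then shows that $u$ is a yes-instance. Conversely, if $u$ is a yes-instance, the graph $C$ with the values chosen above is a counterexample. ∎

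The treatment of implication in [1] assumes that $\Sigma\cup\{\sigma\}$ is satisfiable and that no member of $\Sigma$ follows from the others. These assumptions do not lower the complexity.

**Corollary 1.** *For each standard distance, neither satisfiability nor implication for weakly acyclic GGDs is in coNP. Implication remains co-2NEXPTIME-hard under the two assumptions above.*

*Proof.* We have $\mathrm{coNP}\subseteq\mathrm{EXPTIME}\subsetneq\mathrm{2EXPTIME}$ by the time hierarchy theorem. Both problems are 2EXPTIME-hard by Theorems 3 and 4, which proves the first claim.

For the second, consider $\Sigma'$ and $\sigma$ from the non-convex case of Theorem 4. The set $\Sigma'\cup\{\sigma\}$ is always satisfiable: give all cells of $C$ a tile with blank extra tracks, add the copies of the checking sources, and add a Goal vertex.

Now add to the source of each $\tau\in\Sigma'$ an isolated vertex with a new label $g_\tau$, and add all these vertices to the source of $\sigma$. This changes neither satisfiability nor the answer to the implication question. Consider the new source of $\tau$ as a graph in which only the properties needed to satisfy its source constraints are defined. It violates $\tau$, whose target requires a label or property that is absent. It satisfies every other member $\tau'$, because the label $g_{\tau'}$ is absent. So no member follows from the others. ∎

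## 9. Conclusion and Future Work

For weakly acyclic GGDs with the standard distances, satisfiability is 2NEXPTIME-complete and implication is co-2NEXPTIME-complete. The depth of generation accounts for the double exponential, and non-convex constraints account for the nondeterminism. Edit and Jaccard constraints cost no more than equality tests and their negations. Implication falls to coNP when rank and width are bounded and edit thresholds are written in unary.

Two questions about feasibility remain open here. The first is whether systems of edit-distance constraints with binary thresholds can be solved in NP. The second concerns different distances applied to the same values, such as the edit distance of two strings together with the Jaccard distance of their token sets. For finite, proper, non-convex languages of this kind, Theorems 2 and 4 show that only the complexity of feasibility remains to be determined.
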